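\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cond}[1]{($\mathcal{C}.#1$)}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\thispagestyle{empty}
\begin{center}
{\Large\bf Regular versus stratified dummy points for logistic regression
estimators for spatio-temporal point processes}\\[.3in]
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{verse}
{\footnotesize
\noindent{\bf Abstract}\\
\noindent
Part of the infill variance of a logistic regression estimator is caused by
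the dummy points. This paper asks by what factor a regular dummy process, such
as a determinantal one, can reduce this part below what the best stratified
sample of the same intensity achieves. The answer depends on the number of
parameter contrasts of interest. For one contrast there is no gain at all. For
two contrasts there can be a gain, but it is bounded by an absolute constant.
For three or more contrasts the largest gain is of order $\log N$, where $N$
is the expected number of dummy points per replicate. No smoothness of the
covariates is assumed. The change between two and three contrasts is due to
planarity.\\[0.1in]

\noindent{\em Keywords \& Phrases:} dummy point process, infill asymptotics,
logistic regression estimator, pair correlation function, planar duality,
stratified sampling.\\[0.1in]
}
\end{verse}

\section{Introduction}

Log-linear intensity models for point patterns in space and time are often
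fitted by adding random dummy points to the data and running a logistic
regression \citep{Waagepetersen2008,Baddeley2014}. The dummy points stand in
for an integral of the covariates, and their randomness adds to the variance
of the estimator.

The law of the dummy process is chosen by the statistician. The familiar
choices are Poisson, binomial and stratified processes. In the infill central
limit theorem of \citet{LieshoutLu2022}, a dummy process of given intensity
enters only through its pair correlation function $g$. In their Remark~3.7,
these authors suggest that regular processes, with $g$ below one, may lower
the variance. A stratified sample already has $g\le1$, and its points are
drawn independently. It is therefore natural to ask how much is left to gain
from any other form of regularity.

Related questions have been studied in Monte Carlo integration and survey
sampling. Determinantal processes improve on the Monte Carlo rate
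\citep{BardenetHardy2020,Gautier2019}, and the recent wavelet constructions of
\citet{Tran2026} include stratified sampling as a special case. These results
bound the variance of particular processes from above. As for optimality,
\citet{Webber2019} and \citet[Theorem~1]{Li2022} proved that, for one real
integrand, stratifying by its values is best among schemes whose points are
\emph{independent}. \citet{LoonisMary2019} showed that a determinantal design
with zero variance must be stratified, and treated the optimal design problem
when the expected sample size is at most one.

Here we compare stratification with all regular processes, for arbitrary
covariates and sample sizes. Regularity means that $g\le1$ and that a point
displaces at most one other point on average. The second requirement is
automatic for processes of fixed size and for Hermitian determinantal
processes. Let $R_k(N)$ be the largest factor by which a regular process with
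$N$ expected points can beat the best stratified sample when $k$ contrasts are
estimated. We prove that, for $N\ge2$,
\begin{equation}
R_1(N)=1,\qquad 1.4\le R_2(N)\le C,\qquad
c\log N\le R_k(N)\le C\log N\quad(k\ge3),
\label{e:main}
\end{equation}
with absolute constants $c,C>0$. The first statement removes the independence
assumption from the theorem of Webber and of Li et al. The main finding is the
threshold between two and three contrasts. We reduce the construction of good
strata to a flow problem modulo one on a graph drawn in $\R^k$. For $k=2$ this
graph is planar and the problem can be solved on its dual. For $k=3$ there is
room for an expander.

Section~\ref{sec:background} recalls the estimator and collects the tools.
Section~\ref{sec:main} proves the three parts of (\ref{e:main}).
Section~\ref{sec:extensions} treats covariance matrices and other estimating
equations, and Section~\ref{sec:conclusion} concludes.

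\section{Background and notation}
\label{sec:background}

Let $S=W\times T\subset\R^2\times\R$ be a bounded open set and let $\rho>0$ be
an integrable function on $S$. We call $\rho(B)=\int_B\rho(u)du$ the mass of a
Borel set $B$ and put $N=\rho(S)$. For a point process $E$ on $S$, write
$E(B)$ for its number of points in $B$ and $E(\psi)=\sum_{x\in E}\psi(x)$. If
$E$ has intensity function $\rho$ and bounded pair correlation function $g$,
then for real $f_1,f_2\in L^2(\rho)$,
\begin{equation}
\Cov\{E(f_1),E(f_2)\}=\int_S f_1f_2\rho
-\int_S\int_S f_1(u)f_2(v)(1-g(u,v))\rho(u)\rho(v)\,du\,dv .
\label{e:cov}
\end{equation}
The distance from $t\in\R$ to the nearest integer is denoted by
$\langle t\rangle$, the unit mass at $x$ by $\delta_x$, and the positive
semi-definite order by $\preceq$.

\subsection{The dummy variance}
\label{subsec:dummy}

The data $X_n$ are the union of $n$ independent copies of a point process $Y$
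with intensity
$\lambda(u;\bm\theta)=b(u)\exp(\bm\theta^\top\bm z(u))$, where
$\bm\theta\in\R^m$. The dummy pattern $D_n$ is the union of $n$ independent
copies of $E$ and is independent of the data. The logistic regression
estimator $\widehat{\bm\theta}_n$ solves
\[
\sum_{x\in X_n}\frac{\rho(x)\bm z(x)}{\lambda(x;\bm\theta)+\rho(x)}
=\sum_{x\in D_n}
\frac{\lambda(x;\bm\theta)\bm z(x)}{\lambda(x;\bm\theta)+\rho(x)} .
\]
Write $\lambda$ for the intensity at the true value $\bm\theta_0$ and set
\[
\bm U=\int_S\frac{\lambda\rho}{\lambda+\rho}\bm z\bm z^\top,\qquad
\bm V_Y=\Cov Y\Big(\frac{\rho\bm z}{\lambda+\rho}\Big),\qquad
\bm V_E=\Cov E\Big(\frac{\lambda\bm z}{\lambda+\rho}\Big).
\]
Suppose that the model is identifiable on an open convex parameter set, that
$\bm z$ and both pair correlation functions are bounded, that each
$\rho/\lambda(\cdot;\bm\theta)$ is bounded away from zero and infinity, and
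that $\bm U$ is positive definite. By
\citet[Theorems~4.2 and~4.4]{LieshoutLu2022}, the estimator then exists with
probability tending to one, and $n^{1/2}(\widehat{\bm\theta}_n-\bm\theta_0)$
has a centred normal limit with covariance matrix
$\bm U^{-1}(\bm V_Y+\bm V_E)\bm U^{-1}$.

Let the contrasts of interest be $\bm A\bm\theta$, for a $k\times m$ matrix
$\bm A$. The sum of their asymptotic variances consists of a term that does
not depend on the choice of $E$ and the \emph{dummy variance}
\begin{equation}
Q_E(\psi)=\tr\Cov E(\psi),\qquad\text{where }\
\psi=\frac{\lambda}{\lambda+\rho}\,\bm A\bm U^{-1}\bm z:S\to\R^k .
\label{e:psi}
\end{equation}
The relevant dimension is thus $k$, however many nuisance covariates there
are. Every bounded $\psi$ for which $\bm G=\int\psi\psi^\top\rho$ is
invertible arises in this way: take $m=k$, $\bm A=\bm I$, $b=\rho$,
$\bm\theta_0=\bm0$ and $\bm z=\bm G^{-1}\psi$. We therefore study $Q_E(\psi)$
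for general $\psi$.

\subsection{Stratified dummy processes}

A \emph{stratification} $\mathcal S$ is a finite partition of $S$ into Borel
sets $S_j$ of mass at most one. Independently for each $j$, the associated
process has, with probability $\rho(S_j)$, one point in $S_j$ with density
proportional to $\rho$, and otherwise none. Its intensity is $\rho$, and its
pair correlation function is zero within strata and one between them. Its
dummy variance, and the best value attainable by stratification, are
\begin{equation}
Q_{\mathcal S}(\psi)=\int_S\|\psi\|^2\rho
-\sum_j\Big\|\int_{S_j}\psi\rho\Big\|^2,
\qquad Q_*(\psi)=\inf_{\mathcal S}Q_{\mathcal S}(\psi).
\label{e:strat}
\end{equation}

\subsection{Weighted graphs}

Let $\cX\subset\R^k$ be finite. For symmetric weights $w_{xy}$, $x\ne y$,
define the Laplacian $L_w$ and the energy $\mathcal E(w)$ by the following
sums over unordered pairs:
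\[
f^\top L_wf=\sum_{\{x,y\}}w_{xy}(f_x-f_y)^2,\qquad
\mathcal E(w)=\sum_{\{x,y\}}w_{xy}\|x-y\|^2 .
\]
If a random vector $(Z_x)_{x\in\cX}$ has constant sum and
$w_{xy}=-\Cov(Z_x,Z_y)$, then
\begin{equation}
\Cov Z=L_w,\qquad \tr\Cov\Big(\sum_xZ_x\,x\Big)=\mathcal E(w).
\label{e:laplace}
\end{equation}

We use three known results, in which $\kappa$ is an absolute constant.
\begin{description}
\item[(G.1)] \citep{KPR1993,FT2003}. Let a finite planar graph have edge
lengths $u_e\ge0$ and edge prices $p_e\ge0$, and let $\Delta>0$. Its vertices
can be partitioned into classes of diameter at most $\Delta$, measured in the
whole graph, so that the edges between classes have total price at most
$\kappa\Delta^{-1}\sum_ep_eu_e$.
\item[(G.2)] \citep{FRT2004}. For a metric $d$ on $s\ge2$ points and weights
$w_{xy}\ge0$, there is a tree with edge lengths that contains these points and
whose metric $\tau$ satisfies $\tau\ge d$ and
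$\sum w_{xy}\tau(x,y)\le\kappa\log s\sum w_{xy}d(x,y)$.
\item[(G.3)] \citep{MSS2015}. For each $q=6\cdot2^i$, $i\ge0$, there is a
connected $3$-regular bipartite graph on $q$ vertices whose non-zero Laplacian
eigenvalues are at least $3-2\sqrt2>1/6$.
\end{description}

\section{Variance reduction by regular dummy processes}
\label{sec:main}

The results of this section use the following conditions.
\begin{description}
\item[\cond1] $E$ has intensity function $\rho$ and a pair correlation
function $g\le1$.
\item[\cond2] $\int_S(1-g(u,v))\rho(v)dv\le1$ for almost every $u\in S$.
\item[\cond3] $\psi:S\to\R^k$ is bounded and measurable.
\end{description}

\begin{definition}
A point process is \emph{regular} if it satisfies \cond1--\cond2. The
\emph{maximal gain} $R_k(N)$ is the least $R$ such that
$Q_*(\psi)\le R\,Q_E(\psi)$ for all regular $E$ and all $\psi$ satisfying
\cond3.
\end{definition}

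The maximal gain depends on $\rho$ only through $N$, because $(S,\rho)$ is
isomorphic to $[0,N]$ as a measure space. It is non-decreasing in $k$.

The integral in \cond2 is the mean number of points displaced by a point at
$u$. It equals one if $E$ has fixed size. It is at most one for a Hermitian
determinantal process, whose kernel satisfies $K^2\preceq K$. It is also at
most one for a stationary process on $\R^3$ with $g\le1$, since counts in
large boxes have non-negative variance. Regularity is preserved by restriction
to $S$, by independent thinning and by independent superposition on disjoint
sets. Poisson and stratified processes are regular.
Remark~\ref{rem:conditions} shows that neither \cond1 nor \cond2 can be
dropped.

For regular $E$, equation (\ref{e:cov}) gives
\begin{equation}
\begin{aligned}
-\rho(B)\rho(B')\le\Cov\{E(B),E(B')\}&\le0
 &&\text{if }B\cap B'=\emptyset,\\
0\le\Cov\{E(B),E(B')\}&\le\rho(B)&&\text{if }B\subset B',
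\end{aligned}
\label{e:signs}
\end{equation}
as well as $Q_E(\psi)\le2\int\|\psi\|^2\rho$. Thus the seminorms $Q_E^{1/2}$
and $Q_{\mathcal S}^{1/2}$ are uniformly Lipschitz on $L^2(\rho)$. In
particular, $Q_E$ and $Q_*$ are continuous there.

\subsection{One contrast}

Let $\psi$ be real-valued. Cut each of the sets $\{\psi\ge0\}$ and
$\{\psi<0\}$ into consecutive strata of mass one, in order of decreasing
$|\psi|$. Ties are broken arbitrarily, and the last stratum of each set may be
lighter. We call the result the \emph{ordered stratification}. Its optimality
rests on an inequality for integers.

\begin{lemma}
\label{lem:integer}
If $y\mapsto K_y$ is a bounded, measurable, integer-valued function on a
bounded interval $I$, then
\[
\Big(\int_IK_y\,dy\Big)^2\ge\int_I\int_I\min(K_y,K_{y'})\,dy\,dy',
\]
with equality when $K$ takes only the values $0$ and $1$.
\end{lemma}

\begin{proof}
Put $\chi(a)=a-1$ for $a\ge1$ and $\chi(a)=a$ for $a\le0$. For integers
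$a\le a'$,
\[
aa'-\min(a,a')=a(a'-1)\ge\chi(a)\chi(a'),
\]
as one checks in the three cases $a\ge1$, $a'\le0$ and $a\le0<a'$. Upon
integration, the right-hand side becomes $(\int_I\chi(K_y)dy)^2\ge0$. For
$a,a'\in\{0,1\}$ the left-hand side is zero.
\end{proof}

\begin{theorem}
\label{thm:one}
Assume that \cond1--\cond3 hold with $k=1$, and let $\mathcal S$ be the
ordered stratification. Then $Q_{\mathcal S}(\psi)\le Q_E(\psi)$.
Consequently, $R_1(N)=1$.
\end{theorem}

\begin{proof}
The positive and negative parts of $\psi$ have disjoint supports. By
(\ref{e:cov}) and \cond1, $Q_E(\psi)\ge Q_E(\psi^+)+Q_E(\psi^-)$, with
equality for $\mathcal S$. The two parts are treated alike, so consider
$\psi^+$ and the strata $S_1,S_2,\dots$ of $\{\psi\ge0\}$.

Let $B_y=\{\psi>y\}$ and $I_j=\{y>0:j-1<\rho(B_y)\le j\}$ for $j\ge1$. For
$y\in I_j$, put $K_y=E(B_y)-(j-1)$ and $p_y=\EE K_y$, and let
$H_j=\int_{I_j}K_y\,dy$. Then $E(\psi^+)$ equals $\sum_jH_j$ plus a constant.
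The sets $B_y$ are nested, so $\Cov(H_i,H_j)\ge0$ by (\ref{e:signs}). On
$I_j$ the function $K_y$ is non-increasing, whence
$\EE\min(K_y,K_{y'})=\min(p_y,p_{y'})$. Lemma~\ref{lem:integer}, applied to
each realisation, yields
\[
Q_E(\psi^+)\ge\sum_j\Var H_j\ge
\sum_j\int_{I_j}\int_{I_j}\{\min(p_y,p_{y'})-p_yp_{y'}\}\,dy\,dy' .
\]
The last expression depends only on $\psi$ and $\rho$.

For $y\in I_j$, the set $B_y$ consists, up to null sets, of
$S_1,\dots,S_{j-1}$ and a part of $S_j$. For the stratified process, $K_y$
therefore lies in $\{0,1\}$ and depends only on the $j$-th stratum. Both
inequalities are then equalities. Finally, $R_1(N)\ge1$ because stratified
processes are regular.
\end{proof}

\begin{remark}
The function $\psi$ in (\ref{e:psi}) depends on $\bm\theta_0$. If the strata
are ordered by a fixed pilot approximation $\psi'$, the dummy standard
deviation exceeds its minimum by at most $2\|\psi-\psi'\|_{L^2(\rho)}$.
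Indeed, by (\ref{e:strat}), every $Q_{\mathcal S}^{1/2}$ is $1$-Lipschitz.
\end{remark}

\begin{remark}
\label{rem:conditions}
Take four cells of mass $1/2$ on which $\psi=1,-1,2,-2$. With equal
probabilities, put one point in each of the first two cells or in each of the
last two. Then \cond2 holds and $g\le2$. Next, take a cell of mass $1$ with
$\psi=1$ and a cell of mass $1/2$ with $\psi=2$. With equal probabilities, put
two independent points in the first cell or one in the second. Then \cond1
holds. In both examples $Q_E(\psi)=0$, whereas $Q_*(\psi)=1/2$.
\end{remark}

\subsection{Two contrasts}
\label{subsec:two}

We begin with a reduction that is valid for every $k$. Let $E$ be regular. By
continuity, it suffices to bound $Q_*(\psi)$ when $\psi$ takes finitely many
values, each on a set of positive mass. Let $\cX$ consist of these values and
the origin. With $J=\lceil N\rceil+1$, put
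\[
Z_x=E(\{\psi=x\})\quad(x\ne0),\qquad Z_0=J-\sum_{x\ne0}Z_x,\qquad
\nu=\EE Z .
\]
Then $\nu$ is a measure on $\cX$ of total mass $J$, and $\nu_0\ge1$. Let
$w_{xy}=-\Cov(Z_x,Z_y)$ and $Q=Q_E(\psi)$. By (\ref{e:laplace}) and
(\ref{e:signs}), all weights are non-negative, $Q=\mathcal E(w)$, and
\begin{equation}
w_{xy}\le\nu_x\nu_y,\qquad \nu_x-\nu_x^2\le\Var Z_x\le\nu_x
\qquad(x,y\ne0).
\label{e:weights}
\end{equation}
The lower bound on the variance holds because $Z_x^2\ge Z_x$.

Write $\cW$ for the quadratic Wasserstein distance between measures of equal
total mass. For any measure $\xi=\sum_{j=1}^J\delta_{c_j}$ on $\R^k$,
\begin{equation}
Q_*(\psi)\le\cW(\nu,\xi)^2 .
\label{e:transport}
\end{equation}
To see this, use an optimal coupling to write $\nu$ as a sum of probability
measures $\nu^j$ with
$\sum_j\sum_x\nu^j_x\|x-c_j\|^2=\cW(\nu,\xi)^2$. Divide each set
$\{\psi=x\}$ among $J$ strata in the proportions $\nu^j_x/\nu_x$. The $j$-th
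stratum has mass at most one, and its contribution to the sum of $\psi$ over
the sample has law $\nu^j$. This proves (\ref{e:transport}).

The first lemma collects the mass in heavy atoms. The greedy rule is a
standard device in facility location \citep[cf.][]{MettuPlaxton2003}.

\begin{lemma}
\label{lem:cluster}
There is a map $c$ from $\cX$ onto a subset $\cX'$ with the following
properties. Let $\mu$ and $Z'$ be the images of $\nu$ and $Z$ under $c$, and
let $w'_{xy}=-\Cov(Z'_x,Z'_y)\ge0$. Then $\mu_x\ge3/4$ for all $x\in\cX'$,
and
\[
\cW(\nu,\mu)^2\le32Q,\qquad \mathcal E(w')\le99Q .
\]
\end{lemma}

\begin{proof}
Let $r(x)$ be the least radius of a closed ball about $x$ with $\nu$-mass at
least $3/4$. If $r(x)>0$, the open ball of that radius has mass below $3/4$
and so does not contain the origin. Since
$\sum_{y\ne x}w_{xy}=\Var Z_x$, it follows from (\ref{e:weights}) that
\[
\sum_{y:\,\|y-x\|\ge r(x)}w_{xy}\ge\nu_x/4 .
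\]
Multiplying by $r(x)^2$ and summing gives $\sum_x\nu_xr(x)^2\le8Q$.

Inspect the points in order of increasing $r$, starting at the origin. Admit
$x$ to $\cX'$ if all points admitted earlier are further than $2r(x)$ from it.
Let $c(x)$ be a nearest point of $\cX'$. Then $\|x-c(x)\|\le2r(x)$, so
\[
\cW(\nu,\mu)^2\le\sum_x\nu_x\|x-c(x)\|^2\le32Q .
\]
Distinct $x,y\in\cX'$ are more than $2\max(r(x),r(y))$ apart. Hence the closed
ball of radius $r(x)$ about $x\in\cX'$ is mapped to $x$, and $\mu_x\ge3/4$.
Finally, by $c(0)=0$ and (\ref{e:weights}),
\[
\mathcal E(w')=\sum_{\{x,y\}}w_{xy}\|c(x)-c(y)\|^2
\le3Q+3\sum_x\Var(Z_x)\|x-c(x)\|^2\le99Q. \qedhere
\]
\end{proof}

It remains to make the atoms of $\mu$ integers. A \emph{flow} is an
antisymmetric real function $F$ on $\cX'\times\cX'$. Its divergence is
$\dv F(x)=\sum_yF(x,y)$ and its \emph{cost} is
$\sum_{\{x,y\}}|F(x,y)|\,\|x-y\|^2$. We call $F$ \emph{admissible} if
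$\mu-\dv F$ is integer-valued. A flow is not yet a transport plan, since it
may take more mass from a point than is present there. The next lemma repairs
this. Its last step is a discrete form of an interpolation argument of
\citet{Peyre2018}.

\begin{lemma}
\label{lem:flow}
If there is an admissible flow of cost $\Phi$, then
$Q_*(\psi)\le64Q+400\Phi$.
\end{lemma}

\begin{proof}
If the support of the flow contains a cycle, a suitable circulation around it
removes an edge from the support without raising the cost. We may thus assume
that the flow lives on a rooted spanning tree. For a non-root vertex $x$, let
$\ell_x$ be the squared distance to its parent, and let
$a_x=\langle\mu(\mathcal D_x)\rangle$, where $\mathcal D_x$ consists of $x$
and its descendants. Admissibility implies that $\sum_xa_x\ell_x\le\Phi$.

Firstly, we rearrange the tree. List the children of each vertex $v$ in order
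of decreasing $\ell_x$. Divide the list into consecutive blocks, closing a
block as soon as its values $a_x$ add up to at least $1/8$. A remainder with
sum below $1/8$ may be left. Call the last member of each block its head.
Attach the other members of the block to the head, and attach each head to the
next head. The last head and the remainder stay attached to $v$.

Doing this at all vertices produces a new rooted tree. The edge from $x$ to
its new parent has squared length at most $4\ell_x$, and $\mathcal D_x$ is
unchanged unless $x$ is a head. Along this edge, let a new flow $F$ carry the
number in $[-1/2,1/2]$ that is congruent modulo one to the $\mu$-mass of the
new $\mathcal D_x$. As $\mu$ has integer total mass, $F$ is admissible. For a
head $x$, we have $\ell_x\le8\sum_ya_y\ell_y$, the sum running over its block.
The cost of $F$ is therefore at most
$4\Phi+\frac12\cdot4\cdot8\Phi=20\Phi$.

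Secondly, we bound the flow at a vertex $x$. Three of its edges may carry as
much as $1/2$: those to its parent, to the preceding head, and to the last
head among its former children. The other edges lead to the rest of its own
block or to the remainder of its former children, and each of these two groups
carries less than $1/8$ in total. Thus $\sum_y|F(x,y)|<7/4\le3\mu_x$. The
integer $\xi_x=\mu_x-\dv F(x)$ exceeds $3/4-7/4=-1$, so $\xi$ is a sum of $J$
unit masses.

Finally, put $\mu^i=\xi+(2/3)^i(\mu-\xi)$, so that $\mu^i\ge(2/3)^i\mu$. The
flow $\frac13(2/3)^iF$ turns $\mu^i$ into $\mu^{i+1}$ and takes at most
$(2/3)^i\mu_x$ out of $x$. It therefore defines a coupling, and
\[
\cW(\mu,\xi)\le\sum_{i\ge0}\Big\{\tfrac13\big(\tfrac23\big)^i\,20\Phi\Big\}^{1/2}
\le(200\Phi)^{1/2}.
\]
The claim follows from (\ref{e:transport}), Lemma~\ref{lem:cluster} and the
triangle inequality.
\end{proof}

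To find a cheap admissible flow, we use that an integer variable with a
non-integer mean must fluctuate, as in the realisability condition of
\citet{Yamada1961}. If $K$ and $\tilde K$ are independent copies of an integer
variable, then $\EE|K-\EE K|\le\EE|K-\tilde K|\le2\Var K$. Hence, for every
$B\subset\cX'$,
\begin{equation}
\langle\mu(B)\rangle\le\EE|Z'(B)-\mu(B)|\le2\sum_{x\in B,\,y\notin B}w'_{xy}.
\label{e:cut}
\end{equation}
The next lemma is the only place where $k=2$ is used. Describing planar flows
by potentials on faces goes back to \citet{Hassin1981}. Here the potentials
are at first defined only modulo one.

\begin{lemma}
\label{lem:planar}
If $k=2$, there is an admissible flow of cost at most
$(28+10\kappa)\mathcal E(w')$.
\end{lemma}

\begin{proof}
Firstly, we pass to a planar graph. Let $G$ be the graph of
\citet{GabrielSokal1969}, in which $x,y\in\cX'$ are joined if the closed disc
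with diameter $xy$ contains no other point of $\cX'$. Its edges do not cross,
since a convex quadrilateral has an angle of at least $\pi/2$. A third point
$v$ in the disc satisfies $\|x-v\|^2+\|v-y\|^2\le\|x-y\|^2$. By induction on
the distance, any $x$ and $y$ are thus joined by a path in $G$ whose squared
edge lengths add up to at most $\|x-y\|^2$. Fix such paths. For an edge $e$ of
$G$, let $p_e$ be its squared length, and let $u_e$ be twice the sum of
$w'_{xy}$ over the paths that use $e$. Then
\begin{equation}
\sum_ep_eu_e\le2\mathcal E(w'),
\label{e:routed}
\end{equation}
and by (\ref{e:cut}), $\langle\mu(B)\rangle$ is at most the sum of $u_e$ over
the edges leaving $B$.

Choose any admissible flow $F^0$ on $G$, for instance on a spanning tree.
Identify each directed edge $e$ with the dual edge from its left face to its
right face, and give the dual edge the length $u_e$. For a dual walk $\gamma$,
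let $|\gamma|$ be its length and $F^0(\gamma)$ the sum of $F^0$ along it. If
$\gamma$ is a simple cycle enclosing $B\subset\cX'$, then
$F^0(\gamma)=\pm\sum_{x\in B}\dv F^0(x)\equiv\pm\mu(B)$ modulo one. A closed
walk splits into simple cycles and retraced edges, so
\begin{equation}
\langle F^0(\gamma)\rangle\le|\gamma|
\qquad\text{for every closed dual walk }\gamma .
\label{e:holonomy}
\end{equation}

Secondly, we turn (\ref{e:holonomy}) into an inequality for real numbers on
small sets of faces. Apply (G.1) to the dual graph with $\Delta=1/10$. Call an
edge good if its two faces lie in the same class and $u_e\le1/10$. The other
edges have total price at most $10(\kappa+1)\sum_ep_eu_e$. In each class, fix
a base face. For each face $f$ of the class, choose a dual path $\gamma_f$ of
length at most $1/10$ from the base face to $f$, and put
$\varphi(f)=F^0(\gamma_f)$. For a good edge $e$ from $f$ to $f'$, let
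$a_e\in[-1/2,1/2]$ be congruent to $\varphi(f)+F^0_e-\varphi(f')$.

Let $\gamma$ be a walk of good edges with $|\gamma|\le1/10$, and let
$a(\gamma)$ be the sum of $a_e$ along it. Closing $\gamma$ through the base
face and using (\ref{e:holonomy}) gives $\langle a(\gamma)\rangle\le3/10$. In
particular, $|a_e|\le3/10$, and $a_e$ changes sign when $e$ is reversed. In
fact,
\begin{equation}
|a(\gamma)|\le3/10 .
\label{e:lift}
\end{equation}
This follows by induction on the number of steps: one more step gives
$|a(\gamma)|\le6/10$, and zero is then the only integer that can lie within
$3/10$ of $a(\gamma)$.

Now let $\gamma$ be a closed walk of good edges. If $|\gamma|\le1/10$, then
(\ref{e:lift}) and (\ref{e:holonomy}) give
$|a(\gamma)|=\langle F^0(\gamma)\rangle\le|\gamma|$. Otherwise, cut $\gamma$
successively into maximal pieces of length at most $1/10$. Two consecutive
pieces have total length above $1/10$, so there are at most
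$20|\gamma|+1\le30|\gamma|$ pieces, and (\ref{e:lift}) applies to each. In
both cases, $|a(\gamma)|\le9|\gamma|$.

Finally, we construct the flow. We have shown that the weights $9u_e-a_e$ on
the directed good edges admit no negative cycle. Shortest paths therefore
provide a function $\varphi'$ on the faces with
$\varphi'(f')-\varphi'(f)\le9u_e-a_e$ for each good edge $e$ from $f$ to $f'$.
Using both directions of $e$, we get
$|a_e+\varphi'(f')-\varphi'(f)|\le9u_e$. For every edge, let
$F_e\in[-1/2,1/2]$ be congruent to
\[
F^0_e+(\varphi'-\varphi)(f')-(\varphi'-\varphi)(f),
\]
chosen antisymmetrically. Differences of a function on the faces form a flow
of divergence zero, so $F$ is admissible. We have $|F_e|\le9u_e$ on good edges
and $|F_e|\le1/2$ on the others. The cost is thus at most
$\{9+5(\kappa+1)\}\sum_ep_eu_e$, and (\ref{e:routed}) completes the proof.
\end{proof}

\begin{theorem}
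\label{thm:two}
There is an absolute constant $C$ such that $Q_*(\psi)\le C\,Q_E(\psi)$
whenever \cond1--\cond3 hold with $k=2$. Moreover, $1.4\le R_2(N)\le C$ for
all $N\ge2$.
\end{theorem}

\begin{proof}
The upper bound follows from Lemmas~\ref{lem:cluster}--\ref{lem:planar}.

For the lower bound, identify a part of $S$ of mass two with the circle
$[0,2\pi)$ with intensity $1/\pi$, and let $\psi(t)=(\cos t,\sin t)$ there. On
the rest of $S$, let $\psi=0$ and let $E$ be an independent Poisson process.
On the circle, let $E$ consist of a uniform point and its rotation by an
independent angle that is uniform on $[\pi/2,3\pi/2]$. Then $g$ takes the
values $0$ and $1$, the process is regular, and $Q_E(\psi)=2-4/\pi$.

If a stratum has mass $s$ in the circle, the integral of $\psi\rho$ over it
has norm at most $(2/\pi)\sin(\pi s/2)$, which is the value for an arc. Since
$\sin^2t\le3t/4$ for $t\ge0$, the square of this norm is at most $3s/(2\pi)$.
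By (\ref{e:strat}), $Q_*(\psi)\ge2-3/\pi>1.4\,(2-4/\pi)$.
\end{proof}

\subsection{Three or more contrasts}

To construct regular processes with a large gain, we first show that it is
enough to dominate a covariance matrix by a Laplacian. Positive correlations
can then be cancelled by adding noise that is large but rare.

\begin{lemma}
\label{lem:regular}
Let $\cX\subset\R^k$ be finite. Let $(\eta_x)_{x\in\cX}$ be an integer-valued
random vector with constant sum such that $\Cov\eta\preceq L_w$ for some
weights $w\ge0$. Let the integer $P\ge2$ bound the cardinality and the
diameter of $\cX$, all $|\eta_x|$, and the diagonal entries of $L_w$. If
$N\ge P^{12}$ and $0\notin\cX$, there are a regular process $E$ and a function
$\psi:S\to\cX\cup\{0\}$ such that
\[
Q_E(\psi)\le\mathcal E(w)+1,\qquad
\rho(\{\psi=x\})\in\EE\eta_x+\mathbb Z\quad(x\in\cX).
\]
\end{lemma}

\begin{proof}
Write $L_w-\Cov\eta=\sum_iv_iv_i^\top$ with at most $P$ terms. The entries of
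each $v_i$ add up to zero and are bounded by $P$ in absolute value. With
$M=3P^6$, round the entries of $Mv_i$ up or down to obtain an integer vector
$u_i$ with sum zero. The entries of $M^{-2}\sum_iu_iu_i^\top$ differ from
those of $L_w-\Cov\eta$ by at most $3P^2/M=P^{-4}$.

Take symmetric random variables $\sigma_i$ and $\sigma_{xy}$ with values in
$\{-1,0,1\}$ and variances $M^{-2}$ and $P^{-4}$, respectively, independent of
each other and of $\eta$. Put
\[
Z=P^{10}\bm1+\eta+\sum_i\sigma_iu_i
+\sum_{\{x,y\}}\sigma_{xy}(\delta_x-\delta_y).
\]
The random terms contribute at most $3P^8+3P\le P^{10}$ in absolute value to
each entry. Thus $Z$ is a non-negative integer vector. Its sum is constant and
at most $P^{12}$. For $x\ne y$,
\[
-w_{xy}-2P^{-4}\le\Cov(Z_x,Z_y)\le-w_{xy}\le0 .
\]
By (\ref{e:laplace}), $\Var Z_x\le P+1\le\EE Z_x$ and
$\tr\Cov(\sum_xZ_xx)\le\mathcal E(w)+1$.

Choose disjoint cells of masses $\EE Z_x$ and let $\psi=x$ on the cell of $x$.
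Given $Z$, put $Z_x$ independent points in this cell, with density
proportional to $\rho$. Between the cells of $x$ and $y$, the pair correlation
function is $\EE(Z_xZ_y)/(\EE Z_x\EE Z_y)\le1$. Within the cell of $x$, it is
$1+(\Var Z_x-\EE Z_x)/(\EE Z_x)^2\le1$. The process has fixed size and is
therefore regular. Outside the cells, let $\psi=0$ and add an independent
Poisson process.
\end{proof}

The lower bound below exploits that typical distances in an expander are
logarithmic although its spectral gap is bounded below. This is the source of
the well-known gap between flows and cuts \citep{LLR1995}. To realise it in
$\R^3$, we stretch each vertex into a finely subdivided wire, along which
fractional mass can be rounded at almost no cost in variance.

\begin{theorem}
\label{thm:three}
There are absolute constants $c,C>0$ such that
$c\log N\le R_k(N)\le C\log N$ for all $k\ge3$ and $N\ge2$.
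\end{theorem}

\begin{proof}
For the upper bound, use the notation of Section~\ref{subsec:two}. The set
$\cX'$ has at most $4J/3$ points, and we may assume that it has at least two.
Let $d$ be the shortest-path metric of the complete graph on $\cX'$ with edge
lengths $\|x-y\|^2$, and apply (G.2) to $d$ and $w'$. An edge $e$ of the
resulting tree, of length $\tau_e$, cuts off a set $B_e\subset\cX'$. The
positive part of $\mu-Z'$ can be transported to its negative part at
$\tau$-cost $\sum_e\tau_e|\mu(B_e)-Z'(B_e)|$. Routing this transport along
$d$-shortest paths gives a flow of no greater cost with divergence $\mu-Z'$,
which is admissible. By (\ref{e:cut}), its expected cost is at most
\[
2\sum_{\{x,y\}}w'_{xy}\tau(x,y)\le2\kappa\log(4J/3)\,\mathcal E(w').
\]
Lemmas~\ref{lem:cluster} and~\ref{lem:flow} now give the upper bound.

For the lower bound, it suffices to treat $k=3$ and large $N$, because
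$R_k(N)\ge R_3(N)\ge1$. Let $G$ be the largest graph in (G.3) whose number of
vertices $q$ satisfies $q^{84}\le N$. Number the vertices on each side from
$1$ to $q/2$.

\emph{Wires.} To the left vertex $i$, assign the segment
$\{(t,iq,0):q\le t\le q^2/2\}$ together with the three teeth
$\{(jq,iq,t):0\le t\le q-1\}$, where $j$ runs through the neighbours of $i$.
To the right vertex $j$, assign the segment $\{(jq,t,q):q\le t\le q^2/2\}$.
Call these sets wires. For an edge $e=ij$, the points $e^-=(jq,iq,q-1)$ and
$e^+=(jq,iq,q)$ lie on the wires of $i$ and $j$. Wires of adjacent vertices
are at distance one. All other pairs of wires are at least $q$ apart, and
every wire is at least $q$ away from the origin.

The wires have total length at most $q^3$. Subdivide them into links of length
$q^{-3}$ and let $\cX$ be the set of endpoints. There are at most $q^6$ links,
so their squared lengths add up to at most one. Each wire is now a tree.
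Choose a root $o_v$ in the wire of each vertex $v$.

\emph{A regular process with bounded variance.} Let $\bm D$ be the
edge--vertex incidence matrix of $G$, with edges directed from left to right.
Let $L^+$ be the pseudo-inverse of the Laplacian $\bm D^\top\bm D$. For a
uniformly chosen vertex $v^*$, put
\[
\bm h=\bm DL^+(\delta_{v^*}-\bm1/q),\qquad
\tilde\eta=\frac1q\sum_v\delta_{o_v}+\sum_eh_e(\delta_{e^+}-\delta_{e^-}).
\]
By (G.3), $\|\bm h\|^2\le6$, $\EE\bm h=\bm0$ and
$\Cov\bm h=q^{-1}\bm D(L^+)^2\bm D^\top\preceq(6/q)\bm I$. Since
$\bm D^\top\bm h=\delta_{v^*}-\bm1/q$, the signed measure $\tilde\eta$ gives
mass one to the wire of $v^*$ and mass zero to all other wires. Hence
\[
\tilde\eta=\delta_{o_{v^*}}+\sum_aF_a(\delta_{a^+}-\delta_{a^-}).
\]
Here $a$ runs through the links, directed from $a^-$ to $a^+$ away from the
root, and $F_a$ is the $\tilde\eta$-mass of the part of the wire beyond $a$.
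As $G$ is $3$-regular, $|F_a|\le9$.

Given $v^*$, round each $F_a$ independently to a neighbouring integer,
preserving its conditional mean. This turns $\tilde\eta$ into an integer
vector $\eta$ with sum one, $|\eta_x|\le28$ and
$\EE\eta=q^{-1}\sum_v\delta_{o_v}$. Conditioning on $v^*$, we find for every
$f\in\R^{\cX}$ that
\[
\Var(f^\top\eta)\le\frac6q\sum_e(f_{e^+}-f_{e^-})^2
+\frac14\sum_a(f_{a^+}-f_{a^-})^2 .
\]
The right-hand side is $f^\top L_wf$ for weights $w\ge0$. As $G$ has $3q/2$
edges, $\mathcal E(w)\le9+1/4$. Lemma~\ref{lem:regular} applies with $P=q^7$.
It yields a regular $E$ and a function $\psi$ with $Q_E(\psi)\le11$, such that
the preimage under $\psi$ of every wire has mass in $1/q+\mathbb Z$.

\emph{Every stratification has large variance.} Fix $\mathcal S$ and write
$Q_{\mathcal S}=Q_{\mathcal S}(\psi)$. Let $\Xi_j\in\cX\cup\{0\}$ be the
contribution of the $j$-th stratum to the sum of $\psi$. If $\tilde\Xi_j$ is
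an independent copy, then
$\sum_j\EE\|\Xi_j-\tilde\Xi_j\|^2=2Q_{\mathcal S}$. So there are
$c_j\in\cX\cup\{0\}$ with $\sum_j\EE\|\Xi_j-c_j\|^2\le2Q_{\mathcal S}$. Let
$t_v\in1/q+\mathbb Z$ be the expected number of $\Xi_j$ on the wire of $v$
minus the number of $c_j$ on it.

Let $\varphi$ be a function on the vertices of $G$ with values in $[0,q]$ that
changes by at most one along edges. Regard it as constant on each wire and
zero at the origin. The distances between the wires ensure that
$|\varphi(x)-\varphi(y)|\le\|x-y\|^2$ on $\cX\cup\{0\}$. Therefore
\begin{equation}
\Big|\sum_v\varphi(v)t_v\Big|
=\Big|\sum_j\EE\{\varphi(\Xi_j)-\varphi(c_j)\}\Big|\le2Q_{\mathcal S}.
\label{e:test}
\end{equation}
Let $B=\{v:t_v<0\}$. Then $t_v\le-1/2$ on $B$ and $t_v\ge1/q$ elsewhere.
Taking the indicator of $B$ in (\ref{e:test}) gives
$|B|\le4Q_{\mathcal S}$.

A ball of radius $\frac12\log_2q$ in $G$ has at most $3q^{1/2}$ vertices. If
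$Q_{\mathcal S}\le q^{1/2}/24$, at least half of the vertices are thus further
than $\frac12\log_2q$ from $B$. Taking for $\varphi$ the graph distance to
$B$, truncated at $q$, then gives $2Q_{\mathcal S}\ge\frac14\log_2q$.
Consequently,
\[
Q_*(\psi)\ge\min\Big(\frac{q^{1/2}}{24},\frac{\log_2q}{8}\Big).
\]
Since $Q_E(\psi)\le11$ and $(2q)^{84}>N$, the lower bound follows.
\end{proof}

\begin{remark}
By Section~\ref{subsec:dummy}, the example occurs for the sum of the
asymptotic variances of all parameters in a log-linear model with three
covariates. It shows that no dimension-dependent constant can replace the
logarithm. It does not suggest a large gain for typical covariates or
moderate $N$.
\end{remark}

\section{Generalized comparison results}
\label{sec:extensions}

This section carries the comparison over from traces to covariance matrices,
and from the logistic score to other estimating functions.

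\subsection{Extensions to covariance matrices}

Confidence regions depend on the whole covariance matrix. Call a process
\emph{randomly stratified} if it is obtained by choosing one of finitely many
stratifications at random and then sampling from it.

\begin{theorem}
\label{thm:matrix}
Assume that \cond1--\cond3 hold and that $\Cov E(\psi)$ is invertible. For
every $R>R_k(N)$, there is a randomly stratified process $E'$ with intensity
$\rho$ such that $\Cov E'(\psi)\preceq R\Cov E(\psi)$.
\end{theorem}

\begin{proof}
After a linear transformation of $\psi$, we may assume that
$\Cov E(\psi)=\bm I$. All stratified processes give the sum of $\psi$ the same
mean. The matrices $\Cov E'(\psi)$ therefore form the convex hull of the
stratified covariance matrices. Suppose that this hull misses the open convex
set of symmetric matrices whose eigenvalues are all below $R$. By separation,
there is a non-zero $\bm H\succeq\bm0$ with
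$\tr(\bm H\Cov E'(\psi))\ge R\tr\bm H$ for all $E'$. This means that
$Q_*(\bm H^{1/2}\psi)\ge R\,Q_E(\bm H^{1/2}\psi)>0$, which contradicts
$R>R_k(N)$.
\end{proof}

For two contrasts, a single randomly stratified process thus comes within an
absolute constant of $E$ in all directions at once.

\subsection{Extensions to other unbiased estimating equations}

\citet[Theorem~4.6]{LieshoutLu2022} also consider equations of the form
$\sum_{X_n}\bm f=\sum_{D_n}\bm f\lambda/\rho$ for a general test function
$\bm f$. Under the hypotheses of that theorem, the dummy variance of the
contrasts $\bm A\bm\theta$ is $Q_E(\psi)$ with
\[
\psi=\frac\lambda\rho\,\bm A\widetilde{\bm U}^{-1}\bm f,\qquad
\widetilde{\bm U}=\int_S\bm f\bm z^\top\lambda ,
\]
evaluated at $\bm\theta_0$. This function lies in $L^2(\rho)$ but need not be
bounded. By the continuity of $Q_E$ and $Q_*$, the inequality
$Q_*(\psi)\le R_k(N)Q_E(\psi)$ still holds. For $k=1$ the ordered
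stratification remains optimal, since it is also an ordered stratification for
every truncation of $\psi$.

\section{Conclusion}
\label{sec:conclusion}

We have determined how far the dummy variance of a logistic regression
estimator can be lowered by replacing stratification with another regular
process. For a single coefficient, sorting the window by the function $\psi$
in (\ref{e:psi}) and drawing one point per stratum is exactly optimal. For two
contrasts, stratification is optimal up to an absolute constant, whatever the
covariates and the number of dummy points. From three contrasts onwards, it is
optimal up to a logarithmic factor, and this factor is needed.

The constants in Theorems~\ref{thm:two} and~\ref{thm:three} are far from
sharp, and we do not know the value of $\sup_NR_2(N)$. It would also be useful
to find conditions on smooth covariates under which the gain stays bounded for
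$k\ge3$.

\end{document}
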